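# A Two-Sample Proof of the Optimality Theorem for Generalized TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ueno, Maeda, Kawanabe and Ishii (2011) showed that one weighting of the temporal difference (TD) error has the minimum asymptotic variance among all martingale estimating functions for the value function of a Markov reward process. They first classify the estimating functions and then optimize over the resulting weights. We give a short proof in which the weight of a competitor never appears. If one transition is drawn twice from the same history, the product of the estimating function at one draw and the TD error at the other is unchanged when the draws are swapped. Differentiating this *exchange identity* gives the classical criterion of Godambe and Heyde, and completing a square finishes the proof. The argument covers nonlinear value functions, history-dependent competitors, and discrete or continuous rewards. It needs no representation theorem and no differentiation under an integral sign. The classification follows from the same identity in one line.

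**Keywords:** policy evaluation, TD learning, semiparametric model, martingale estimating function, double sampling

## 1. Introduction

Model-free policy evaluation estimates a value function from a trajectory without estimating the law of that trajectory. TD learning (Sutton, 1988) and least squares TD learning (Bradtke and Barto, 1996) do so by driving a weighted sum of TD errors to zero. One may ask which weight is best, and whether some other function of the data could beat every weighted sum.

Ueno et al. (2011) answered both questions within the theory of martingale estimating functions. The best weight is the conditional mean of the gradient of the TD error, divided by the conditional variance of that error (their Theorem 6). Nothing else does better, because every martingale estimating function is a weighted sum of TD errors (their Theorem 4).

For competitors that are already given as smoothly weighted sums, the optimality argument is classical and takes a few lines (Godambe, 1985; Heyde, 1997). We do not shorten that special case. The work in the full theorem lies in handling a competitor whose form is unknown, and this is the part we simplify. The article does three things.

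(a) It proves an exchange identity by one explicit reweighting of the true transition law (Lemma 2).

(b) It obtains the classification by averaging this identity (Theorem 3).

(c) It obtains the optimality theorem by differentiating this identity, without using (b) (Theorem 4).

Sections 2 and 3 set up the model and the class of competitors. Section 4 states the results, Section 5 compares the proof with earlier ones, and Section 6 comments on its scope. The whole proof of optimality consists of Appendices B and D.

## 2. Markov Reward Processes

A Markov reward process (MRP) on a finite state space $S$ is specified by an initial distribution and a kernel $p(r,s^+|s)$ for the reward and the next state. The kernel is a density with respect to a fixed reference measure, so rewards may be discrete or continuous. We write $z=(s,s^+,r)$ for a generic transition, $z_t=(s_{t-1},s_t,r_t)$ for the transition at time $t$, and $Z_t=(s_0,s_1,r_1,\dots,s_t,r_t)$ for the history.

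**Assumption 1** *The state chain has exactly one stationary distribution, denoted by $\mu$.*

**Assumption 2** *The rewards are bounded by a constant.*

**Assumption 3** *For the discount factor $\gamma\in[0,1)$, the value function equals $g(\cdot,\theta)$ for some $\theta$ in an open set $\Theta\subseteq\mathbb R^m$. The known function $g$ is continuously differentiable in $\theta$.*

The TD error is
$$\varepsilon(z,\theta)=g(s,\theta)-\gamma g(s^+,\theta)-r .$$
The value function is the unique solution of the Bellman equation (Bertsekas and Tsitsiklis, 1996). It therefore equals $g(\cdot,\theta)$ exactly when
$$\mathbb E_p[\varepsilon(z,\theta)\,|\,s]=0\qquad\text{for all }s\in S. \tag{1}$$
As in Ueno et al. (2011), the model imposes no other constraint. Its *members with parameter $\theta$* are all MRPs satisfying Assumptions 1 and 2 and Equation (1). They are indexed by a nuisance parameter $\xi$.

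Fix a true member $(\theta^*,\xi^*)$. Expectations without parameter subscripts and almost sure statements refer to this member, and $\mathbb E_{t-1}$ stands for $\mathbb E[\,\cdot\,|Z_{t-1}]$. The symbol $\partial$ denotes the derivative in $\theta$, which is a column for a scalar function and a Jacobian matrix for a vector function. Put
$$\sigma^2(s)=\mathbb E[\varepsilon(z,\theta^*)^2\,|\,s],\qquad d(s)=\mathbb E[\partial\varepsilon(z,\theta^*)\,|\,s].$$

**Assumption 4** *$\sigma^2(s)>0$ for all $s\in S$.*

This last condition is implicit in the original theorem, whose statement divides by $\sigma^2(s)$.

## 3. Martingale Estimating Functions

Consider $\mathbb R^m$-valued functions
$$f_T(\theta)=\sum_{t=1}^T\psi_t(Z_t,\theta),$$
with each $\psi_t$ measurable in $Z_t$ and differentiable in $\theta$. We abbreviate $\psi_t(Z_t,\theta)$ to $\psi_t(\theta)$ and $\varepsilon(z_t,\theta)$ to $\varepsilon_t(\theta)$. An omitted argument means $\theta=\theta^*$. Long-run averages are denoted by
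$$\langle X_t\rangle=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[X_t].$$
By Assumption 1, $\langle h(s_{t-1})\rangle=\sum_s\mu(s)h(s)$ for every function $h$ on $S$.

We call $f_T$ a *martingale estimating function* if two conditions hold. First, under every member $(\theta,\xi)$, each $\psi_t(\theta)$ is integrable and
$$\mathbb E_{\theta,\xi}[\psi_t(\theta)\,|\,Z_{t-1}]=0 \tag{2}$$
with probability one. Second, under the true member the matrices
$$\mathbf A=\langle\partial\psi_t\rangle,\qquad \mathbf\Sigma=\langle\psi_t\psi_t^\top\rangle$$
exist, and $\mathbf A$ is nonsingular. The *asymptotic variance* of $f_T$ is
$$\mathrm{Av}(f_T)=\frac1T\,\mathbf A^{-1}\mathbf\Sigma\mathbf A^{-\top}. \tag{3}$$

This is the matrix that Ueno et al. (2011) minimize. They use ordinary limits in place of averages, and they require nonsingularity under every member. Our class therefore contains theirs. (If finitely many initial terms lack the required moments, replace them by zero. This does not affect the limits.)

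The next lemma recalls the statistical meaning of (3). It is standard and is not used in comparing the matrices.

**Lemma 1** *Suppose that Assumptions 1–3 hold. Let $f_T$ be a martingale estimating function that is continuously differentiable in $\theta$.*

*(a) Let $\hat\theta_T$ be consistent and solve $f_T(\hat\theta_T)=0$ with probability tending to one. Suppose that $T^{-1/2}f_T(\theta^*)\xrightarrow{d}\mathcal N(0,\mathbf\Sigma)$ and that, for every sequence $\delta_T\downarrow0$,*
$$\sup_{\|\theta-\theta^*\|\le\delta_T}\|T^{-1}\partial f_T(\theta)-\mathbf A\|\xrightarrow{p}0 .$$
*Then $\sqrt T(\hat\theta_T-\theta^*)\xrightarrow{d}\mathcal N(0,\mathbf A^{-1}\mathbf\Sigma\mathbf A^{-\top})$.*

*(b) If $\psi_t(\theta)=w(s_{t-1})\varepsilon_t(\theta)$ for a fixed $w:S\to\mathbb R^m$, then such an estimator exists and all hypotheses of (a) hold.*

Appendix A contains a proof for completeness.

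## 4. Exchange Identity in the MRP Model

Given $Z_{t-1}$, draw a second transition $z_t'$ from $s_{t-1}$ according to the true kernel, conditionally independently of $z_t$. A prime on $\psi_t$ or $\varepsilon_t$ means that $z_t$ is replaced by $z_t'$ while $Z_{t-1}$ is kept. The second draw is a device of the proof and is never observed.

**Lemma 2** *Suppose that Assumptions 1–4 hold and that $\{\psi_t\}$ satisfies (2). For every $\theta$ in a neighborhood of $\theta^*$ and every $t$,*
$$\psi_t(\theta)\,\varepsilon_t'(\theta)=\psi_t'(\theta)\,\varepsilon_t(\theta)\qquad\text{almost surely.} \tag{4}$$

See Appendix B. The law in (4) stays fixed while $\theta$ varies, so the identity can be differentiated path by path.

### 4.1 Form of Estimating Functions

Averaging over the second draw recovers the classification.

**Theorem 3** *Suppose that Assumptions 1–3 hold and that $\{\psi_t\}$ satisfies (2). Under any member $(\theta,\xi)$ that satisfies Assumption 4, with probability one,*
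$$\psi_t(\theta)=w_{t-1}(Z_{t-1},\theta)\,\varepsilon_t(\theta),\qquad 
w_{t-1}(Z_{t-1},\theta)=\frac{\mathbb E_{\theta,\xi}[\psi_t(\theta)\varepsilon_t(\theta)\,|\,Z_{t-1}]}{\mathbb E_{\theta,\xi}[\varepsilon_t(\theta)^2\,|\,s_{t-1}]} .$$
*If the initial distribution and the kernel of this member are everywhere positive, then the same weight works under all members with parameter $\theta$.*

Appendix C gives the deduction. This is Theorem 4 of Ueno et al. (2011), whose proof also works with an everywhere positive kernel.

### 4.2 Minimum Asymptotic Variance

Define
$$\psi_t^*(\theta)=\frac{d(s_{t-1})}{\sigma^2(s_{t-1})}\,\varepsilon_t(\theta),\qquad 
f_T^*(\theta)=\sum_{t=1}^T\psi_t^*(\theta),\qquad 
\mathbf Q=\sum_{s\in S}\mu(s)\frac{d(s)d(s)^\top}{\sigma^2(s)} .$$

**Theorem 4** *Suppose that Assumptions 1–4 hold, and let $f_T$ be any martingale estimating function. Then $\mathbf Q$ is positive definite, $f_T^*$ is a martingale estimating function, and*
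$$\mathrm{Av}(f_T)\succeq \mathrm{Av}(f_T^*)=\frac1T\mathbf Q^{-1}$$
*in the positive semidefinite order. More precisely,*
$$\mathbf A^{-1}\mathbf\Sigma\mathbf A^{-\top}-\mathbf Q^{-1}=\langle u_tu_t^\top\rangle,\qquad u_t=\mathbf A^{-1}\psi_t-\mathbf Q^{-1}\psi_t^* . \tag{5}$$

Appendix D derives this from Lemma 2. The statement contains Theorem 6 and Lemma 7 of Ueno et al. (2011). It also contains their Lemma 5, since the optimal weight depends on the history only through the current state. By (5), a competitor is optimal exactly when $\langle\|u_t\|^2\rangle=0$. By Lemma 1(b), a root of $f_T^*$ attains the limit law $\mathcal N(0,\mathbf Q^{-1})$.

## 5. Related Work

Theorems 3 and 4 are due to Ueno et al. (2011), and only the proof is offered as new. Their classification extends unbiasedness to the closed span of the model, represents a signed density by four probability densities, and applies the equality case of the Cauchy–Schwarz inequality. They then assume that the weights are smooth, compute the first variation of the trace of (3), and verify that the stationary point is a minimum.

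The shortest route we know from existing results has three stages.

1. A representation theorem shows that a function with mean zero under all laws obeying a moment constraint is a multiple of the constraint function. Such theorems are due to Hoeffding (1977) and Rüschendorf (1987). Lei and Wooldridge (2022) give a recent treatment, Dimitriadis et al. (2022) a version for identification functions, and Waudby-Smith and Ramdas (2024) a sequential version for bounded means.
2. The multipliers obtained for the different histories and parameters are assembled into a weight that is regular enough for the product rule.
3. The identity $\mathbf A=\langle\psi_t\psi_t^{*\top}\rangle$ is checked, and a square is completed. This is the criterion of Godambe and Heyde (1987); see also Godambe (1985), Heyde (1997), and Christensen and Sørensen (2008).

We keep the third stage and replace the first two by Lemma 2. Identity (4) still expresses that $\psi_t$ is proportional to $\varepsilon_t$. However, it involves only functions already known to be measurable and differentiable, so no multiplier has to be constructed or shown to be smooth.

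Another established route differentiates the unbiasedness condition along a parametric submodel, as in the information inequality of Godambe (1960). Tilting the true law to obtain such submodels is standard (Bickel et al., 1998; Hansen, 2022), and our reweighting is a tilt of this kind. That route avoids the classification, but it assumes that competitors can be differentiated under the integral sign. Table 1 lists what each approach requires.

| Approach | Classification first | Regularity to be assumed or derived | Final step |
|---|---|---|---|
| Ueno et al. (2011) | Yes | Smooth weights | First variation, then a square |
| Representation theorem and Godambe–Heyde criterion | Yes | Smooth weights | A square |
| Information inequality in a submodel | No | Differentiation under the integral | A square |
| Exchange identity | No | None beyond Section 3 | A square |

Table 1: Routes to optimality among all martingale estimating functions.

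Two familiar ideas lie behind (4). Drawing two successors of one state is the double sampling of Baird (1995). Testing unbiasedness on a law with two atoms is the elementary device behind representation theorems, and it suggests (4) when the two TD errors have opposite signs. Two-point laws do not by themselves prove the lemma. They lie outside the model when rewards have Lebesgue densities, they can violate Assumption 1, and they can give probability zero to the history being conditioned on. A strictly positive reweighting avoids all three problems. We do not know of an earlier proof of optimality that differentiates (4).

The optimal weight itself is an instance of the optimal instruments of Chamberlain (1987). For efficiency among regular estimators, see Wefelmeyer (1996) on Markov chains and van der Laan et al. (2025) on Bellman equations. We use none of that theory.

## 6. Discussion and Conclusions

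The classification and the optimality theorem both follow from one symmetry, the first by averaging and the second by differentiating. The proof uses condition (2) only for kernels whose ratio to the true kernel is bounded above and away from zero. Theorem 4 therefore also holds when the support of the kernel is known in advance, and when the model has no common reference measure. Aperiodicity and second derivatives are not needed.

As in the original theorem, the value function must be correctly specified, and the optimal weight involves the unknown quantities $d$ and $\sigma^2$. We have not addressed algorithms that estimate this weight.

## Appendix A. Proof of Lemma 1

**Proof** (a) With probability tending to one,
$$0=T^{-1/2}f_T(\theta^*)+\left\{\int_0^1T^{-1}\partial f_T\big(\theta^*+x(\hat\theta_T-\theta^*)\big)\,dx\right\}\sqrt T(\hat\theta_T-\theta^*).$$
The matrix in braces tends to $\mathbf A$ in probability, so Slutsky's lemma applies.

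(b) We use two textbook facts.

- In a finite chain with a unique stationary distribution, the frequency of each pair $(s,s^+)$ tends almost surely to $\mu(s)p(s^+|s)$.
- If $X_t$ are uniformly bounded martingale differences and $T^{-1}\sum_{t\le T}\mathbb E_{t-1}[X_tX_t^\top]$ tends in probability to a constant matrix $\mathbf\Sigma$, then $T^{-1/2}\sum_{t\le T}X_t\xrightarrow{d}\mathcal N(0,\mathbf\Sigma)$ (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device).

Since $\mathbb E_{t-1}[\psi_t\psi_t^\top]$ is a fixed function of $s_{t-1}$, these facts give the normal limit of $T^{-1/2}f_T(\theta^*)$. Next, $T^{-1}\partial f_T(\theta)$ is a combination of the finitely many continuous functions $w(s)\{\partial g(s,\theta)-\gamma\partial g(s^+,\theta)\}^\top$, with the pair frequencies as coefficients. Almost surely, it converges locally uniformly to a continuous function whose value at $\theta^*$ is $\mathbf A$. This gives the condition on the derivative.

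It also follows that, on a closed ball of small fixed radius $\rho$ about $\theta^*$, with probability tending to one, the map $\theta\mapsto\theta-\mathbf A^{-1}f_T(\theta)/T$ is $\tfrac12$-Lipschitz and moves $\theta^*$ by at most $\rho/2$. The map then has a unique fixed point $\hat\theta_T$ in the ball. This point is a root of $f_T$, and $\|\hat\theta_T-\theta^*\|\le2\|\mathbf A^{-1}f_T(\theta^*)\|/T\xrightarrow{p}0$. ■

## Appendix B. Proof of Lemma 2

**Proof** For bounded measurable real functions $a$ and $b$ of a transition, put
$$q(z)=b(z)\,\mathbb E[a\,\varepsilon(\cdot,\theta)\,|\,s]-a(z)\,\mathbb E[b\,\varepsilon(\cdot,\theta)\,|\,s].$$
By construction, $\mathbb E[q\,\varepsilon(\cdot,\theta)\,|\,s]=0$ for all $s$. At $(\theta,a,b)=(\theta^*,\varepsilon(\cdot,\theta^*),1)$ we have $q=\sigma^2(s)$. Since $S$ is finite and the rewards are bounded, $q$ depends continuously on $(\theta,a,b)$ in the supremum norm. Hence $q\ge\frac12\min_s\sigma^2(s)>0$ whenever $\theta$, $a$ and $b$ lie in small balls about these three values.

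For such a triple, keep the initial distribution and replace the true kernel $p$ by $qp/\mathbb E[q|s]$. The possible transitions are unchanged, so the chain still has exactly one closed communicating class, and Assumptions 1 and 2 persist. The new kernel satisfies (1), so it defines a member with parameter $\theta$. The old and new laws of $Z_t$ have a ratio bounded above and away from zero, and thus have the same null sets and integrable functions. Condition (2) for the new member therefore gives, almost surely,
$$0=\mathbb E_{t-1}[q(z_t)\psi_t(\theta)]=\mathbb E_{t-1}\Big[a(z_t')\,b(z_t)\,\big\{\psi_t(\theta)\varepsilon_t'(\theta)-\psi_t'(\theta)\varepsilon_t(\theta)\big\}\Big].$$
The second equality holds because the two draws are conditionally independent and identically distributed.

The right side is bilinear in $(a,b)$ and vanishes on a product of balls, so it vanishes for all bounded $a$ and $b$. Taking indicators shows that the expression in braces has integral zero over every measurable rectangle in $(Z_{t-1},z_t,z_t')$. Rectangles form a generating $\pi$-system, so this expression is zero almost surely. ■

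## Appendix C. Proof of Theorem 3

**Proof** Take the given member as the true one. Multiplying (4) at $\theta^*$ by $\varepsilon_t'$ and integrating out $z_t'$ gives
$$\psi_t\,\sigma^2(s_{t-1})=\mathbb E_{t-1}[\psi_t\varepsilon_t]\,\varepsilon_t .$$
For the last assertion, a set of histories $Z_t$ that is null under an everywhere positive member is null under every member. ■

## Appendix D. Proof of Theorem 4

**Proof** Let $e_1,\dots,e_m$ be the coordinate vectors. Outside one null set, (4) holds at $\theta^*$ and at all points $\theta^*+e_j/n$ with $n$ large. The derivatives of its two sides at $\theta^*$ therefore agree almost surely:
$$(\partial\psi_t)\,\varepsilon_t'+\psi_t\,(\partial\varepsilon_t')^\top=(\partial\psi_t')\,\varepsilon_t+\psi_t'\,(\partial\varepsilon_t)^\top .$$
Multiply by $\varepsilon_t'$ and apply $\mathbb E_{t-1}$. Each term is integrable, because the TD error and its gradient are bounded, and each expectation factors over the two draws. The second and third terms vanish, because $\mathbb E_{t-1}[\psi_t]=0$ and $\mathbb E_{t-1}[\varepsilon_t]=0$. Dividing what remains by $\sigma^2(s_{t-1})$ gives
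$$\mathbb E_{t-1}[\partial\psi_t]=\mathbb E_{t-1}[\psi_t\varepsilon_t]\,\frac{d(s_{t-1})^\top}{\sigma^2(s_{t-1})}=\mathbb E_{t-1}[\psi_t\psi_t^{*\top}].$$
Thus $\mathbf A=\langle\psi_t\psi_t^{*\top}\rangle$.

Directly from the definitions, $\langle\partial\psi_t^*\rangle=\langle\psi_t^*\psi_t^{*\top}\rangle=\mathbf Q$. For $v\ne0$, the Cauchy–Schwarz inequality gives
$$0<\|\mathbf Av\|^2\le(\operatorname{tr}\mathbf\Sigma)\,v^\top\mathbf Qv,$$
so $\mathbf Q$ is positive definite. Equation (1) shows that $\{\psi_t^*\}$ satisfies (2). Hence $f_T^*$ is a martingale estimating function with $\mathrm{Av}(f_T^*)=\mathbf Q^{-1}/T$.

Finally, expand $\langle u_tu_t^\top\rangle$. Since $\mathbf A^{-1}\langle\psi_t\psi_t^{*\top}\rangle\mathbf Q^{-1}=\mathbf Q^{-1}$, we obtain
$$0\preceq\langle u_tu_t^\top\rangle=\mathbf A^{-1}\mathbf\Sigma\mathbf A^{-\top}-2\mathbf Q^{-1}+\mathbf Q^{-1},$$
which is (5). ■
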